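\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ms}{\mu_*}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\argmin}{argmin}
\let\hat\widehat

\begin{document}

\title{Sharp Thresholds for Union Support Recovery\\ in Multi-task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, with its exact constant, the smallest signal strength at which the relevant variables can be selected in the multi-task Normal means model of Kolar, Lafferty and Wasserman. The result covers every scaling of the number of tasks and of the degree of sharing between them. We require only that the number of variables grows and that at most half of them are relevant. The threshold is attained by penalized least squares with a single norm, which does not depend on the sparsity, the degree of sharing or the signal strength. The union of the Lasso and the group Lasso can miss the threshold by a power of the number of tasks. For dense rows, on the other hand, the mixed $(\infty,1)$ norm loses only the factor $(\pi-2)^{1/4}\approx1.03$.
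\end{abstract}

\section{Introduction}

We study how strong a signal must be before the variables that matter to a group of related tasks can be identified. A variable may have an effect that is too weak to be seen in any one task and still be found once the tasks are pooled. How much is gained depends on the fraction of the tasks in which the variable is active, and this fraction is seldom known.

The standard example is a family of regressions $y_j=X_j\beta_j+\text{noise}$, $j\in[k]=\{1,\dots,k\}$, on the same $p$ variables. The goal is to find the union $S$ of the supports of $\beta_1,\dots,\beta_k$, a set of size $s$. \citet{OWJ} and \citet{LPGT} analyze the mixed $(2,1)$ norm penalty for this problem, and \citet{NW} the mixed $(\infty,1)$ norm. \citet{KLW} separate the effect of sharing from that of the design by passing to a Normal means model, in which a relevant variable is active in each task with probability $\eps$. Their main theorem is a minimax lower bound on the signal strength. When constants and the dependence on $p$ and $s$ are ignored, it is matched by the group Lasso if $\eps\gg k^{-1/2}$ and by the Lasso if $\eps\ll k^{-1/2}$.

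Two lines of later work come close to this problem. The first concerns exact variable selection. For a single task the threshold is $\sqrt{2\ln p}+\sqrt{2\ln s}$ \citep{BNST,GS}, and a threshold of the same shape holds for chi-square statistics in sparse additive models \citep{IS}. \citet{BMNT} show that ranking by likelihood ratio is minimax when the two distributions to be separated are known, and they apply this to group selection in the chi-square model, where sparsity within a group plays no role. \citet{LLZY} allow sparsity within groups and give conditions, optimal up to constants, for recovering both the groups and their non-zero entries. This is a more demanding goal than recovering $S$.

The second line concerns detection. For one sparse vector, the detection boundary is due to \citet{Ingster} and \citet{DJ}, non-asymptotic rates to \citet{Baraud} and \citet{CCT}, and rates of decay of the error to \citet{LMV}. \citet{LGS} obtain rates when a search over change points is added. The closest work is that of \citet{CW}, who test for the presence of a positive signal shared by a random fraction $k^{-\beta}$ of $k$ sequences, at one of about $\exp(k^\zeta)$ locations. Their boundary has an exact constant when the critical signal is of order $\sqrt{\ln k}$, and is given up to constants otherwise. Since the goal is detection, it does not involve $s$.

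To our knowledge the threshold for recovering $S$ in the model of \citet{KLW} has remained open, as has the question of whether a penalized estimator attains it. This paper answers both.

\subsection{The Normal Means Model}

We observe
\begin{equation}\label{eq:model}
Y_{ij}=\xi_{ij}\mu_{ij}+\sigma Z_{ij},\qquad i\in[p],\ j\in[k],
\end{equation}
where the variables $\xi_{ij}\sim\mathrm{Bernoulli}(\eps)$ and $Z_{ij}\sim\Ncal(0,1)$ are all independent. Entry $(i,j)$ is called \emph{active} if $\xi_{ij}\mu_{ij}\ne0$. The noise level is known and we take $\sigma=1$; in general, every threshold below is multiplied by $\sigma$. Let $\MM[\mu,s]$ be the class of matrices $M=(\mu_{ij})$ that have exactly $s$ non-zero rows, with $|\mu_{ij}|\ge\mu$ throughout these rows. The set of non-zero rows is $S=S(M)$. The risk of a selector $\hat S$ and the minimax risk are
\[
R(\hat S,\mu)=\sup_{M\in\MM[\mu,s]}\PP_M[\hat S\ne S(M)],\qquad R^*(\mu)=\inf_{\hat S}R(\hat S,\mu).
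\]
The infimum includes selectors that know $s$, $\eps$ and $\mu$. The procedures we analyze select the non-zero rows of
\begin{equation}\label{eq:pls}
(\hat\theta_1,\dots,\hat\theta_p)=\argmin_{\theta_1,\dots,\theta_p\in\RR^k}\ \sum_{i\in[p]}\Big(\frac12\|Y_{i\cdot}-\theta_i\|_2^2+\|\theta_i\|\Big),
\end{equation}
where $\|\cdot\|$ is a norm on $\RR^k$. The choices $\lambda\|\cdot\|_1$, $\lambda\|\cdot\|_2$ and $\lambda\|\cdot\|_\infty$ give the Lasso and the group Lasso with the mixed $(2,1)$ and $(\infty,1)$ norms.

All limits are taken as $p\to\infty$, possibly along a subsequence. The parameters
\[
1\le s\le p/2,\qquad k\ge1,\qquad 0<\eps\le1,\qquad \mu>0
\]
may depend on $p$ in any way. This includes the calibration $\eps=k^{-\beta}$ of \citet{KLW}. We write $Z$ for a standard Normal variable, $\Phi$ and $\phi$ for its distribution function and density, and
\[
a=\ln p,\qquad b=\ln s,\qquad L=\ln(1/\eps).
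\]

\subsection{Overview of the main results}

\begin{enumerate}
\item We give an explicit threshold $\ms$ and show that, for every fixed $\delta>0$, all procedures fail with probability tending to one below $(1-\delta)\ms$ (Theorem~\ref{thm:lower}).
\item We construct a norm, depending only on $p$, $k$ and a nominal error level, for which \eqref{eq:pls} succeeds above $(1+\delta)\ms$ (Theorem~\ref{thm:main}). The lower bound is therefore sharp, and ignorance of $(s,\eps,\mu)$ costs nothing to first order, uniformly over all parameter values (Corollary~\ref{cor:oracle}).
\item We find the exact thresholds of both group Lasso procedures for dense rows (Theorem~\ref{thm:group}), and we show that the union of the Lasso and the group Lasso does not attain $\ms$ in general (Proposition~\ref{prop:union}).
\end{enumerate}

\subsection{Organization of the paper}

The threshold and the lower bound are stated in \S\ref{sec:lower}. Individual penalties are analyzed in \S\ref{sec:upper}, and the norm that is optimal in all regimes is built in \S\ref{sec:improved}. A discussion follows in \S\ref{sec:discussion}. The proofs are in \S\ref{sec:proofs}, and the standard facts they use are stated in Appendix~A.

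\section{Lower bound on the support recovery}\label{sec:lower}

In this section we define the threshold and show that no procedure can work below it. Its form depends on how $k\eps$, the expected number of active entries in a non-zero row, compares with $a$, the logarithm of the number of rows to be searched. Put
\[
w_\mu(y)=e^{-\mu^2/2}\cosh(\mu y),\qquad \ell_{\eps,\mu}(y)=1-\eps+\eps\, w_\mu(y).
\]
Let $K_1,\dots,K_s$ be the numbers of active entries in the non-zero rows. They are independent $\mathrm{Bin}(k,\eps)$ variables, and $K_{(1)}\le\dots\le K_{(s)}$ denotes their increasing rearrangement.

\paragraph{Regime I: many active entries.} Here $a/(k\eps)\to0$. With $u=2(\sqrt a+\sqrt b)^2/(k\eps^2)$, set
\begin{equation}\label{eq:thrI}
\ms^2=\begin{cases}
\ln\big(1+u+\sqrt{2u+u^2}\big)&\text{if } a\le k\eps^{4/3},\\[3pt]
2\big(\sqrt{\ln(k/a)}-\sqrt{\ln(k\eps/a)}\big)^2&\text{if } a> k\eps^{4/3}.
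\end{cases}
\end{equation}

\paragraph{Regime II: proportional growth.} Here $\eps\to\eps_0\in(0,1]$, $a/k\to a_0\in(0,\infty)$ and $b/k\to b_0<\ln\frac1{1-\eps_0}$. Set
\begin{equation}\label{eq:thrII}
\ms=\inf\{\mu>0: J(\mu)>1\},\qquad J(\mu)=\sup_{0<t<1}\frac{-\ln\EE[\ell_{\eps_0,\mu}(Z)^t]}{(1-t)a_0+tb_0}.
\end{equation}

\paragraph{Regime III: few active entries.} Here $k\eps=O(a)$, and either $\eps\to0$ or $K_{(1)}/a\to0$ in probability. Set
\begin{equation}\label{eq:thrIII}
\ms^2=2L+\max_{i\in[s]}\frac{2(\sqrt a+\sqrt{\ln i})^2}{K_{(i)}},
\end{equation}
with $\ms=\infty$ if $K_{(1)}=0$. In this regime the threshold is a random variable, because the emptiest rows decide the outcome and their counts need not concentrate.

\begin{theorem}\label{thm:lower}
In each of the three regimes, for every fixed $\delta\in(0,1)$,
\[
R^*(\mu)\ \ge\ \PP[\mu\le(1-\delta)\ms]-o(1).
\]
In particular, in Regimes I and II, $R^*(\mu)\to1$ whenever $\mu\le(1-\delta)\ms$.
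\end{theorem}

The proof is in \S\ref{sec:pf-lower}. The next lemma shows that no scaling has been left out, and it evaluates \eqref{eq:thrIII} in the main case.

\begin{lemma}\label{lem:regimes}
\begin{enumerate}
\item[(i)] Every sequence of parameters has a subsequence in one of the three regimes.
\item[(ii)] In Regime II, $J$ is strictly increasing and $0<\ms<\infty$.
\item[(iii)] In Regime III, suppose that $\eps\to0$, $k\eps\to\infty$ and $b/(k\eps)\to\kappa\in[0,1)$. Let $x_\kappa\in(0,1]$ solve $x\ln x-x+1=\kappa$. Then $\ms^2=(1+o_P(1))\big(2L+2a/(x_\kappa k\eps)\big)$.
\end{enumerate}
\end{lemma}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{l|l}
Range & $\ms^2$ to first order\\ \hline
$\ln p\ll k^{1-2\beta}$ & $2k^{\beta-1/2}\big(\sqrt{\ln p}+\sqrt{\ln s}\big)$\\
$\ln p\asymp k^{1-2\beta}$ & $\operatorname{arccosh}\big(1+2k^{2\beta-1}(\sqrt{\ln p}+\sqrt{\ln s})^2\big)$\\
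$k^{1-2\beta}\ll\ln p\le k^{1-4\beta/3}$ & $\ln\big(k^{2\beta-1}\ln p\big)$\\
$k^{1-4\beta/3}<\ln p\ll k^{1-\beta}$ & $2\big(\sqrt{\ln(k/\ln p)}-\sqrt{\ln(k^{1-\beta}/\ln p)}\big)^2$\\
$k^{1-\beta}=O(\ln p)$, \ $k^{\beta-1}\ln s\to\kappa<1$ & $2\beta\ln k+2x_\kappa^{-1}k^{\beta-1}\ln p$
\end{tabular}
\caption{The threshold for $\eps=k^{-\beta}$ with $\beta\in(0,1)$ fixed and $k\to\infty$.}\label{tab}
\end{table}

Table~\ref{tab} displays the resulting phases. For comparison, Theorem~1 of \citet{KLW} gives $R^*(\mu)\ge(1-\alpha)/2$ for $\alpha\in(0,1/2)$ when $\mu^2$ is at most the first expression in \eqref{eq:thrI}, with $u$ replaced by
\[
u_0=\frac{\ln\big(1+\alpha^2(p-s+1)/2\big)}{2k\eps^2}\sim\frac{a}{2k\eps^2},
\]
provided that $\eps u_0<1$. Theorem~\ref{thm:lower} raises the error probability to one and multiplies $u_0$ by $4(1+\sqrt{b/a})^2$, a factor between $4$ and $16$. This changes the constant in the first two lines of the table and shows that the problem becomes harder as $s$ grows. In the third line the earlier bound already has the correct constant. In the last two lines its functional form has to be changed, and the condition $\eps u_0<1$ excludes most of the last line altogether.

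The third and fourth lines agree with the detection boundary of \citet{CW} when $\ln p=k^\zeta$. These are the two lines in which $s$ does not appear. Formula \eqref{eq:thrII} is an instance of the trade-off between error exponents of \citet{Hoeffding} and \citet{Blahut}. For $k=\eps=1$, formula \eqref{eq:thrIII} returns the single-task threshold $\sqrt{2\ln p}+\sqrt{2\ln s}$.

\section{Upper bounds on the support recovery}\label{sec:upper}

We now turn to the estimators \eqref{eq:pls}. Fix a nominal level $\alpha'\in(0,1)$ for the probability of selecting some zero row. It may depend on $p$, subject to $\ln(1/\alpha')=o(a)$. Let $\PP_0=\Ncal(0,I_k)$, and let $\QQ$ be the law on $\RR^k$ with
\[
\ln\frac{d\QQ}{d\PP_0}(y)=T_{\eps,\mu}(y):=\sum_{j\in[k]}\ln\ell_{\eps,\mu}(y_j).
\]
This is the law of a non-zero row whose means $\mu_{ij}$ are $\pm\mu$ with independent uniform signs. For a statistic $F$ on $\RR^k$, write $q(F,\alpha)=\min\{q:\PP_0[F>q]\le\alpha\}$.

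A norm can be specified by its dual unit ball $\Ccal$, through $\|\theta\|=\max_{y\in\Ccal}\langle y,\theta\rangle$. By the subgradient condition, $\hat\theta_i=0$ exactly when $Y_{i\cdot}\in\Ccal$. Thus \eqref{eq:pls} selects
\[
\hat S_\Ccal=\{i\in[p]:Y_{i\cdot}\notin\Ccal\}.
\]
Every set $\Ccal$ used below is \emph{solid}: if $y\in\Ccal$ and $|y_j'|\le|y_j|$ for all $j$, then $y'\in\Ccal$. The law of $|Y_{ij}|$ does not depend on the sign of $\mu_{ij}$, and it is stochastically increasing in $|\mu_{ij}|$ and in $\eps$. For a solid set we therefore have
\begin{equation}\label{eq:risk}
R(\hat S_\Ccal,\mu)=1-\PP_0(\Ccal)^{p-s}\,\big(1-\QQ(\Ccal)\big)^s.
\end{equation}

\subsection{Upper bounds for the group Lasso}

The two versions of the group Lasso select row $i$ when $\|Y_{i\cdot}\|_2>\lambda$ and when $\|Y_{i\cdot}\|_1>\lambda$, respectively. For dense rows both have a sharp threshold.

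\begin{theorem}\label{thm:group}
Suppose that $a=o(k\eps^2)$ and fix $\delta\in(0,1)$. Let $c_*=1$ for the mixed $(2,1)$ norm and $c_*=(\pi-2)^{1/4}$ for the mixed $(\infty,1)$ norm.
\begin{enumerate}
\item[(i)] If $\mu\ge(1+\delta)c_*\ms$, and $\lambda$ equals $q(\|\cdot\|_2,\alpha'/p)$ or $q(\|\cdot\|_1,\alpha'/p)$ respectively, then the risk is at most $\alpha'+o(1)$.
\item[(ii)] If $\mu\le(1-\delta)c_*\ms$, then the risk tends to one for every deterministic choice of $\lambda$.
\end{enumerate}
\end{theorem}

The proof is in \S\ref{sec:pf-group}. The sufficient condition of \citet{KLW} for the mixed $(\infty,1)$ norm asks for $\mu$ of order $\eps^{-1}\sqrt{\ln(kp)}$, which led them to caution against this penalty. For dense rows, Theorem~\ref{thm:group} shows that the gap comes from the choice of $\lambda$. A calibrated $\lambda$ needs only $3.4\%$ more signal than the best possible procedure.

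\subsection{The union of the Lasso and the group Lasso}

To adapt to an unknown degree of sharing, \citet{KLW} propose the union of the supports selected by the Lasso and by the group Lasso with the mixed $(2,1)$ norm. This does not reach $\ms$.

\begin{proposition}\label{prop:union}
In Regime I, suppose that for a fixed $\delta\in(0,1)$,
\[
\mu\le(1-\delta)\sqrt{2\ln(pk)}-\sqrt{2\ln(k\eps)}\qquad\text{and}\qquad k\eps\mu^2=o(\sqrt{ka}).
\]
Then the risk of the union tends to one for all deterministic choices of the two tuning parameters.
\end{proposition}

The proof is in \S\ref{sec:pf-union}. If $p=k$ and $\beta=3/4$, then $\ms^2\sim\frac12\ln k$, while the union needs $\mu^2$ to be at least about $2(\sqrt2-\frac12)^2\ln k\approx1.67\ln k$. If $\beta=1/2$ and $\ln p\sim k^\zeta$ with $0<\zeta<1/2$, then $\ms^2\asymp\ln k$, while the union fails whenever $\mu^2=o(k^{\zeta/2})$.

\subsection{Upper bounds for a sorted $\ell_1$ penalty}

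Both examples call for a statistic that adds up the moderately large entries of a row and ignores the rest. For integers $\tau\ge1$ define
\[
U_\tau(y)=\sum_{j\in[k]}(|y_j|-\tau)_+,\qquad q_\tau=q\Big(U_\tau,\frac{\alpha'}{4p\tau^2}\Big),\qquad \Ccal_1=\bigcap_{\tau\ge1}\{U_\tau\le q_\tau\}.
\]
We have $q_\tau=0$ once $ke^{-\tau^2/2}\le\alpha'/(4p\tau^2)$, so $\Ccal_1$ is bounded and only finitely many constraints matter.

Let $|y|_{[1]}\ge\dots\ge|y|_{[k]}$ be the ordered absolute values of the entries of $y$. Since $U_\tau(y)=\max_{0\le m\le k}(\sum_{j\le m}|y|_{[j]}-m\tau)$,
\[
\Ccal_1=\Big\{y:\sum_{j\le m}|y|_{[j]}\le H_m\text{ for all }m\in[k]\Big\},\qquad H_m=\min_{\tau\ge1}(q_\tau+m\tau).
\]
The sequence $H_m$ is concave and increasing with $H_0=0$. Hence $\Ccal_1$ is the dual ball of $\sum_m(H_m-H_{m-1})|\theta|_{[m]}$, a sorted $\ell_1$ norm in the sense of \citet{SLOPE}, here applied within each row.

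\begin{theorem}\label{thm:slope}
In Regime I with $u\to\infty$, and in Regime III, for every fixed $\delta\in(0,1)$,
\[
\sup_{M\in\MM[\mu,s]}\PP_M[S\not\subseteq\hat S_{\Ccal_1}]\le\PP[\mu<(1+\delta)\ms]+o(1).
\]
For all parameter values, $\PP_M[\hat S_{\Ccal_1}\not\subseteq S]\le\alpha'/2$.
\end{theorem}

The proof is in \S\ref{sec:pf-slope}. The theorem covers the scalings in which $\ms\to\infty$.

\section{Improved estimation procedure}\label{sec:improved}

When $\ms$ stays bounded, the exact constant depends on the whole shape of the likelihood ratio. The function $\ln\ell_{\eps,\mu}$ is even, and it is convex because it is the logarithm of a sum of exponentials. The acceptance region of a likelihood ratio test is thus itself the dual ball of a norm. Intersecting dual balls amounts to taking the union of the selected supports, so a grid of such tests can be built into one penalty.

Let $d=2^{\lceil\log_2a\rceil}$ and $\mathcal G=\{\frac1d,\frac2d,\dots,1\}\times\{\frac1d,\frac2d,\dots,d\}$, a grid of $d^3$ points. Define
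\[
\Ccal_*=\Ccal_1\cap\bigcap_{(\eps',\mu')\in\mathcal G}\Big\{T_{\eps',\mu'}\le q\Big(T_{\eps',\mu'},\frac{\alpha'}{2pd^3}\Big)\Big\}.
\]
This set is compact, convex and solid, and it has the origin in its interior. It is therefore the dual ball of a norm, which depends only on $(p,k,\alpha')$. Given the quantiles, $\hat S_{\Ccal_*}$ is found by evaluating $O(\ln^3p+\sqrt{\ln k})$ sums in each row.

\begin{theorem}\label{thm:main}
In each of the three regimes, for every fixed $\delta\in(0,1)$,
\[
R(\hat S_{\Ccal_*},\mu)\ \le\ \alpha'+\PP[\mu<(1+\delta)\ms]+o(1).
\]
\end{theorem}

Together, Theorems~\ref{thm:lower} and~\ref{thm:main} identify $\ms$ as the minimax threshold. They also yield a statement that makes no reference to the regimes.

\begin{corollary}\label{cor:oracle}
Let $\alpha'=1/\ln p$. For all $\delta,\eta>0$ there is $p_0=p_0(\delta,\eta)$ such that
\[
R\big(\hat S_{\Ccal_*},(1+\delta)\mu\big)\le R^*(\mu)+\eta
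\]
for all $p\ge p_0$, $1\le s\le p/2$, $k\ge1$, $\eps\in(0,1]$ and $\mu>0$.
\end{corollary}

Both results are proved in \S\ref{sec:pf-main}. Note that $p_0$ does not depend on $k$, so adaptation remains free even if $p$ grows arbitrarily slowly compared with the number of tasks.

\section{Discussion}\label{sec:discussion}

The number of relevant variables enters the threshold in two different ways. For dense rows it enters through the noise, since the least fortunate of $s$ rows must still be found. For very sparse rows it enters through the sharing pattern, since the emptiest row has only a fraction $x_\kappa$ of the expected number of active entries. Between these two cases it has no first-order effect. One convex penalty handles all of these situations.

Our results are asymptotic in $p$, whereas the lower bound of \citet{KLW} is stated for finite $p$. We have not determined the width of the transition around $\ms$, nor studied the new penalty numerically. The proofs use the independence of the entries and the knowledge of $\sigma$, and we do not know whether the same constants can be reached in regression with a non-orthogonal design.

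\section{Proofs}\label{sec:proofs}

We write $N=k\eps$, $\ell=\ell_{\eps,\mu}$, $T=T_{\eps,\mu}$ and
\[
\chi=\EE(\ell(Z)-1)^2=\eps^2(\cosh\mu^2-1).
\]
The letter $c_1$ denotes a constant that may change between occurrences. Each asymptotic claim need only be proved along a further subsequence of an arbitrary subsequence. We therefore assume that $\eps\to\eps_0\in[0,1]$, that $b/a\to\gamma\in[0,1]$, and, in Regime I, that $u$ is either bounded or tends to infinity. All risks are non-increasing in $\mu$. We use $\PP[|Z|>t]\le e^{-t^2/2}$ for $t\ge0$ and, when $\mu$ is bounded,
\begin{equation}\label{eq:dom}
e^{-\mu^2/2}\le\ell(y)\le e^{\mu|y|},\qquad|w_\mu(y)-1|\le c_1\mu^2e^{c_1|y|}.
\end{equation}

\subsection{Properties of the threshold and proof of Lemma~\ref{lem:regimes}}\label{sec:pf-regimes}

\paragraph{Regime I with $u$ bounded.} Here $a/(k\eps^{4/3})=(a/(k\eps^2))^{1/3}(a/N)^{2/3}\to0$, so eventually $\cosh\ms^2-1=u$. The function $(\cosh t-1)/t^2$ is increasing for $t>0$. It is therefore enough to prove the lower bound (with the minus sign) and the upper bound (with the plus sign) at the bounded value of $\mu$ for which $\cosh\mu^2-1=(1\pm\delta)^2u$, that is,
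\begin{equation}\label{eq:chi}
k\chi=2(1\pm\delta)^2(\sqrt a+\sqrt b)^2.
\end{equation}

\paragraph{Regime I with $u\to\infty$.} Let $z_0=\sqrt{2\ln(k/a)}$ and $z_1=\sqrt{2\ln(N/a)}\to\infty$. The first case of \eqref{eq:thrI} is the case $z_0\le2z_1$. There $\ms^2=\ln(a/(k\eps^2))+O(1)\to\infty$, and since $\delta$ is arbitrary we may drop the $O(1)$ term. With this convention,
\[
\ms^2=z_0^2/2-z_1^2\le z_1^2\quad\text{if }z_0\le2z_1,\qquad\ms=z_0-z_1>z_1\quad\text{if }z_0>2z_1.
\]
Put $x=\min(\ms,z_1)$, $r=x/\ms\in(0,1]$ and $G=Ne^{-x^2/2}$. Then
\begin{equation}\label{eq:ident}
x\to\infty,\qquad G\ge a,\qquad ak\,e^{-(\ms+x)^2/2}=G^2,\qquad k\eps^{1+r}e^{r(1+r)\ms^2/2}=a.
\end{equation}
Indeed, in the first case $x=\ms$ and $r=1$, and both identities say that $e^{\ms^2}=a/(k\eps^2)$. In the second case $G=a$ and $\ms+x=z_0$, and the last identity follows from $L=(z_0^2-z_1^2)/2=\ms^2/2+\ms z_1$.

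\paragraph{Regime III.} We need two simpler forms of \eqref{eq:thrIII}.

\begin{lemma}\label{lem:counts}
In Regime III there are events $\Omega$, determined by the counts and satisfying $\PP(\Omega)\to1$, such that the following hold uniformly on $\Omega\cap\{K_{(1)}\ge1\}$. First, $\ms\to\infty$. Second,
\begin{align}
&\ms=(1+o(1))\max_i\frac{\sqrt{2a}+\sqrt{2\ln i}}{\sqrt{K_{(i)}}}&&\text{if }\eps_0>0,\label{eq:form1}\\
&\ms^2=(1+o(1))\Big(2L+\frac{2a}{K_{(1)}}\Big)\quad\text{and}\quad\max_i\frac{\ln i}{K_{(i)}}=o(\ms^2)&&\text{if }\eps_0=0.\label{eq:form2}
\end{align}
\end{lemma}

\begin{proof}
We have $\ms^2\ge2L+2a/K_{(1)}$, which tends to infinity in probability. If $\eps_0>0$, then $L$ is bounded and \eqref{eq:form1} follows.

Let $\eps_0=0$. If $s(1-\eps)^k>a$, then $\PP[K_{(1)}\ge1]\le e^{-a}$ and we take $\Omega=\{K_{(1)}=0\}$. Otherwise, for large $p$,
\[
\EE\sum_{i\in[s]}L^{-K_i}=s(1-\eps+\eps/L)^k\le a\,e^{2N/L}.
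\]
Let $\Omega$ be the event that the sum is at most $a^2e^{2N/L}$. It has probability at least $1-1/a$. The sum is at least $iL^{-K_{(i)}}$ for each $i$, so on $\Omega\cap\{K_{(1)}\ge1\}$,
\[
\frac{\ln i}{K_{(i)}}\le\ln L+\frac{2\ln a+2N/L}{K_{(1)}}=o\Big(L+\frac a{K_{(1)}}\Big),
\]
because $N=O(a)$ and $L\to\infty$. This gives \eqref{eq:form2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regimes}]
(i) Pass to a subsequence on which $\eps$, $a/N$, $a/k$ and $b/k$ converge in $[0,\infty]$. If $a/N\to0$, we are in Regime I. Otherwise $N=O(a)$, and we are in Regime III if $\eps\to0$ or $a/k\to\infty$. In the remaining case $\eps_0>0$ and $a_0\in(0,\infty)$, which is Regime II unless $b_0\ge\ln\frac1{1-\eps_0}$. If the latter holds, then $\eps_0<1$, and every $t\in(0,\eps_0)$ satisfies $\kl(t,\eps_0)<\kl(0,\eps_0)\le b_0$, in the notation of Lemma~\ref{lem:binom}. That lemma gives $s\PP[K_1\le tk]\to\infty$. Hence $K_{(1)}/k\to0$ in probability, and we are in Regime III.

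(ii) Let $\nu<\mu$, and let $(Z,Z')$ be standard bivariate Normal with correlation $\nu/\mu$. Then $\EE[\ell_{\eps_0,\mu}(Z)\mid Z']=\ell_{\eps_0,\nu}(Z')$. By the strict form of Jensen's inequality, both $-\ln\EE\ell_{\eps_0,\mu}^t$, for $0<t<1$, and $I(\mu):=\EE[\ell_{\eps_0,\mu}\ln\ell_{\eps_0,\mu}]$ are strictly increasing in $\mu$.

The ratio in \eqref{eq:thrII} extends continuously to $t\in[0,1]$. It vanishes at $t=0$, and at $t=1$ it equals $0$ if $b_0>0$ and $I(\mu)/a_0$ if $b_0=0$. Its maximum is thus attained at a point where it is strictly increasing in $\mu$, so $J$ is strictly increasing.

The numerator is concave in $t$, so $J(\mu)\le I(\mu)/a_0$, which tends to zero as $\mu\to0$. As $\mu\to\infty$, we have $\EE\ell_{\eps_0,\mu}^t\le(1-\eps_0)^t+2e^{-t(1-t)\mu^2/2}\to(1-\eps_0)^t$. Taking $t$ close to one and using $b_0<\ln\frac1{1-\eps_0}$ shows that $J(\mu)>1$ for large $\mu$.

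(iii) For fixed $t\in(0,1)$, Lemma~\ref{lem:binom} gives
\[
\ln\big(s\PP[K_1\le tN]\big)=N\big(\kappa-(t\ln t-t+1)+o(1)\big).
\]
This tends to $-\infty$ if $t<x_\kappa$ and to $+\infty$ if $t>x_\kappa$. Also $K_{(1)}\le K_1=(1+o_P(1))N$. Hence $K_{(1)}/N\to x_\kappa$ in probability, and \eqref{eq:form2} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

We first reduce the problem to a single row, by the Bayes argument of \citet[Lemma~5.3]{GS} and \citet[Theorems~5 and~6]{BMNT}. Draw $S$ uniformly among the sets of size $s$, and give its rows the means $\pm\mu$ with independent uniform signs. The posterior probability of $S$ is proportional to $\exp\sum_{i\in S}T(Y_{i\cdot})$, so the Bayes rule selects the $s$ rows with the largest values of $T$.

The statistic $T$ has a continuous distribution. Let $D=\{T>q(T,a/p)\}$, so that $\PP_0(D)=a/p$. Some zero row falls in $D$ except with probability $(1-a/p)^{p-s}\le e^{-a/2}$. When this happens, the Bayes rule can be correct only if all non-zero rows fall in $D$. Therefore
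\begin{equation}\label{eq:reduce}
R^*(\mu)\ge1-e^{-a/2}-\QQ(D)^s.
\end{equation}
The next two lemmas bound $\QQ(D)^s$. The first is the classical tilting argument.

\begin{lemma}\label{lem:tilt}
Suppose that $(k/a)\ln\EE\ell(Z)^t\to\Lambda(t)$ for $t\in(-1,2)$, where $\Lambda$ is continuously differentiable, and that
\[
\bar J:=\sup_{0<t<1}\frac{-\Lambda(t)}{1-t+\gamma t}<1.
\]
Then $\QQ(D)^s\to0$.
\end{lemma}

\begin{proof}
For $t\in[0,1]$, let $\PP_t$ have density proportional to $e^{tT}$ with respect to $\PP_0$. Put $h(t)=t\Lambda'(t)-\Lambda(t)$ and $\tilde h(t)=h(t)-\Lambda'(t)$. By Chernoff's bound and the differentiability of $\Lambda$, $T/a\to\Lambda'(t)$ in $\PP_t$-probability. So there are sets $E$ with $\PP_t(E)\to1$ on which
\[
\frac{d\PP_t}{d\PP_0}=e^{a(h(t)+o(1))},\qquad\frac{d\QQ}{d\PP_t}=e^{-a(\tilde h(t)+o(1))}.
\]
If $h(t)<1$, the first relation and $\PP_0(D)=ae^{-a}$ give $\PP_t(E\setminus D)\to1$. Since $\PP_1=\QQ$, this proves the lemma when $h(1)<1$.

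Otherwise, as $h(0)=0\le\bar J$, we can choose $t\in(0,1)$ with $\bar J<h(t)<1$. From
\[
(1-t)h(t)+t\tilde h(t)=-\Lambda(t)\le\bar J(1-t+\gamma t)
\]
we obtain $\tilde h(t)<\gamma$. Hence $s\,\QQ(E\setminus D)\ge e^{a(\gamma-\tilde h(t)+o(1))}\to\infty$, and $\QQ(D)^s\to0$.
\end{proof}

\begin{lemma}\label{lem:kl}
If $\rho^{-1}k\eps^{1+\rho}e^{\rho(1+\rho)\mu^2/2}=o(a)$ for some sequence $\rho\in(0,1]$, then $\QQ(D)\to0$.
\end{lemma}

\begin{proof}
For all $v>0$ we have $v\ln v-v+1\le|v-1|^{1+\rho}/\rho$. For $v<1$, this holds because the left side is at most $(v-1)^2$. For $v\ge1$, the left side is at most $(v-1)\ln v$, and $\rho\ln v\le\ln(1+(v-1)^\rho)\le(v-1)^\rho$.

Next, $w_\mu(y)$ is the average of $e^{\pm\mu y-\mu^2/2}$, so $\EE w_\mu^{1+\rho}\le e^{\rho(1+\rho)\mu^2/2}$ by convexity. Since $|w_\mu-1|^{1+\rho}\le1+w_\mu^{1+\rho}$,
\[
\KL(\QQ,\PP_0)=k\,\EE[\ell\ln\ell-\ell+1]\le2\rho^{-1}k\eps^{1+\rho}e^{\rho(1+\rho)\mu^2/2}=o(a).
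\]
Lemma~\ref{lem:fano} now gives $\QQ(D)\to0$.
\end{proof}

\paragraph{Case 1: Regime I with $u$ bounded.} Take $\mu$ as in \eqref{eq:chi} with the minus sign, so that $\chi=O(a/k)\to0$. By \eqref{eq:dom}, $\ell$ is bounded away from zero and $\EE|\ell-1|^3\le c_1(\eps\mu^2)^3\le c_1\chi^{3/2}$. Taylor's formula gives $\EE\ell^t=1-t(1-t)\chi/2+O(\chi^{3/2})$ for $t\in(-1,2)$. Therefore
\[
\Lambda(t)=-(1-\delta)^2(1+\sqrt\gamma)^2\,t(1-t).
\]
As $\inf_{0<t<1}\big(\frac1t+\frac\gamma{1-t}\big)=(1+\sqrt\gamma)^2$, we get $\bar J=(1-\delta)^2<1$, and Lemma~\ref{lem:tilt} applies.

\paragraph{Case 2: Regime I with $u\to\infty$.} Let $\mu=(1-\delta)\ms$, so that $\mu^2\le(1-\delta)\ms^2$. By \eqref{eq:ident},
\[
r^{-1}k\eps^{1+r}e^{r(1+r)\mu^2/2}\le a\,r^{-1}e^{-\delta r\ms^2/2}=a\,\frac{\ms}{x}\,e^{-\delta x\ms/2}=o(a),
\]
and Lemma~\ref{lem:kl} applies with $\rho=r$.

\paragraph{Case 3: Regime II.} Let $\mu=(1-\delta)\ms$. By \eqref{eq:dom} and dominated convergence, $\Lambda(t)=a_0^{-1}\ln\EE\ell_{\eps_0,\mu}^t$, which is smooth. Also $\gamma=b_0/a_0$. Thus $\bar J=J(\mu)<1$ by Lemma~\ref{lem:regimes}(ii), and Lemma~\ref{lem:tilt} applies.

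\medskip
For Regime III we condition on the counts. Let $\QQ_m$ be the law of a row with exactly $m$ active entries, whose positions and signs are uniform. Then
\[
\QQ(D)^s=\EE\prod_{i\in[s]}\QQ_{K_{(i)}}(D).
\]
If $K_{(1)}=0$, the product is at most $a/p$. By \eqref{eq:reduce}, it is enough to show that the product tends to zero uniformly on
\[
\Omega'=\Omega\cap\{K_{(1)}\ge1\}\cap\{\mu\le(1-\delta)\ms\},
\]
apart from an event of vanishing probability.

\paragraph{Case 4: Regime III with $\eps_0>0$.} By \eqref{eq:form1}, for large $p$ and on $\Omega'$, some $i$ satisfies
\[
\sqrt{K_{(i)}}\,\mu\le(1-\delta/2)\big(\sqrt{2a}+\sqrt{2\ln i}\big).
\]
The law $\QQ_m$ is a mixture of laws $\Ncal(\theta,I_k)$ with $\|\theta\|_2=\sqrt m\mu$. The Neyman--Pearson lemma therefore gives $\QQ_m(D)\le\Phi(\sqrt m\mu-z)$, where $z=\Phi^{-1}(1-a/p)\sim\sqrt{2a}$. Applying this to the first $i$ factors bounds the product by
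\[
\Phi\big(\sqrt{2\ln i}-\tfrac\delta4\sqrt{2a}\big)^i=\PP\Big[\max_{j\le i}Z_j-\sqrt{2\ln i}\le-\tfrac\delta4\sqrt{2a}\Big],
\]
where the $Z_j$ are independent standard Normal. The variables $\max_{j\le i}Z_j-\sqrt{2\ln i}$ converge to zero in probability as $i\to\infty$, so they form a tight family. The bound thus tends to zero uniformly in $i$.

\paragraph{Case 5: Regime III with $\eps_0=0$.} Suppose first that $\mu^2\le(2-\delta)L$ along the sequence. For $\rho=\delta/2$,
\[
k\eps^{1+\rho}e^{\rho(1+\rho)\mu^2/2}\le Ne^{-\rho^3L}=o(a),
\]
so $\QQ(D)\to0$ by Lemma~\ref{lem:kl}.

Suppose now that $\mu^2>(2-\delta)L$, and write $m=K_{(1)}$. By Markov's inequality $m\le K_1\le NL$ except with probability $1/L$. We may thus assume that $\ln(k/m)\ge L-\ln L\ge(1-\delta)L$. On $\Omega'$, \eqref{eq:form2} gives $\mu^2\le(1-\delta)(2L+2a/m)$ for large $p$. Consequently
\begin{equation}\label{eq:case5}
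m\Big(\frac{\mu^2}2-\ln\frac km\Big)_+\le(1-\delta)a,\qquad\frac am\ge\frac{\delta L}2,\qquad\mu^2\le\Big(\frac4\delta+2\Big)\frac am.
\end{equation}
Since $\binom km\ge(k/m)^m$,
\[
\frac{d\QQ_m}{d\PP_0}(y)=\binom km^{-1}\sum_{|A|=m}\ \prod_{j\in A}w_\mu(y_j)\le\prod_{j\in[k]}\Big(1+\frac mk\,w_\mu(y_j)\Big).
\]
Let $y\sim\QQ_m$ and condition on the positions and signs of the active entries. For an inactive $j$, the logarithm of the $j$-th factor is non-negative and has mean at most $m/k$. For an active $j$, with $y_j=\pm\mu+Z_j$, we have $w_\mu(y_j)\le e^{\mu^2/2+\mu|Z_j|}$. The logarithm of that factor is then at most $(\mu^2/2-\ln(k/m))_++\ln2+\mu|Z_j|$. By \eqref{eq:case5},
\[
\ln\frac{d\QQ_m}{d\PP_0}(y)\le(1-\delta)a+W,\qquad W\ge0,\qquad\EE W\le m(2+\mu)\le c_1a/\sqrt L.
\]
Splitting $D$ according to whether the logarithm of the likelihood ratio exceeds $(1-\delta/2)a$, we obtain
\[
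\QQ_m(D)\le\frac{2\,\EE W}{\delta a}+e^{(1-\delta/2)a}\,\frac ap\longrightarrow0,
\]
uniformly over the admissible values of $m$. This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:group}}\label{sec:pf-group}

Let $\bar w_\mu=(w_\mu-1)/\sqrt{\cosh\mu^2-1}$ for $\mu>0$, and $\bar w_0(y)=(y^2-1)/\sqrt2$. By \eqref{eq:dom} and dominated convergence, $\mu\mapsto\bar w_\mu$ is continuous from $[0,\infty)$ to $L^2(\phi)$. The following lemma is used again in \S\ref{sec:pf-main}.

\begin{lemma}\label{lem:fixed}
Suppose that $a/k\to0$, $\mu\to\mu_0<\infty$ and $k\chi/(2a)\to v^2$ with $0<v<\infty$. Let $f$ be a fixed function with $|f(y)|\le c_1(1+y^2)$, $\EE f(Z)=0$ and $\EE f(Z)^2=1$. Put
\[
F(y)=\sum_{j\in[k]}f(y_j),\qquad\Delta=v\,\EE[f(Z)\bar w_{\mu_0}(Z)],
\]
and let $q=q(F,\alpha)$ with $\alpha=p^{-1+o(1)}$. Then $\QQ[F>q]^s$ tends to one if $\Delta>1+\sqrt\gamma$, and to zero if $\Delta<1+\sqrt\gamma$.
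\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mdp}, $q=(1+o(1))\sqrt{2ka}$. Under $\QQ$, the mean of $F$ is
\[
k\,\EE[f(\ell-1)]=k\sqrt\chi\,\EE[f\bar w_\mu]=(\Delta+o(1))\sqrt{2ka}.
\]
Since $\chi\to0$, the Cauchy--Schwarz inequality shows that the variance of $f(y_j)$ under $\QQ$ tends to one. An exponential moment stays bounded because $\mu$ does. So Lemma~\ref{lem:mdp} applies under $\QQ$ as well.

If $\Delta<1$, it gives $\QQ[F>q]\to0$. If $\Delta\ge1$, it gives $\QQ[F\le q]=e^{-a((\Delta-1)^2+o(1))}$, the case $\Delta=1$ following by monotonicity. It remains to compare this with $1/s=e^{-a(\gamma+o(1))}$.
\end{proof}

To prove the theorem, let $\mu=c\ms$ with $c=(1\pm\delta)c_*$. Since $u\to0$, we have $\mu_0=0$ and $\cosh\mu^2-1\sim c^4u$, so $v=c^2(1+\sqrt\gamma)$. For the mixed $(2,1)$ norm take $f=\bar w_0$. For the mixed $(\infty,1)$ norm take the standardization of $|y|$, for which
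\[
\EE[f\bar w_0]=\frac{\EE|Z|^3-\EE|Z|}{\sqrt{2(1-2/\pi)}}=\frac1{\sqrt{\pi-2}}.
\]
In both cases $\Delta=(1\pm\delta)^2(1+\sqrt\gamma)$. Part (i) follows from \eqref{eq:risk} and Lemma~\ref{lem:fixed}.

For part (ii), if a zero row is selected with probability greater than $a/p$, then the risk is at least $1-e^{-a/2}$. Otherwise the selection region is contained in $\{F>q(F,a/p)\}$, and Lemma~\ref{lem:fixed} applies. \qed

\subsection{Proof of Proposition~\ref{prop:union}}\label{sec:pf-union}

The union selects the rows that fall in $D_1\cup D_2$, where $D_1=\{\|y\|_\infty>\lambda_1\}$ and $D_2=\{\|y\|_2>\lambda_2\}$. As above, we may assume that both sets have $\PP_0$-probability at most $a/p$. By \eqref{eq:risk}, it suffices to show that $\QQ(D_1)+\QQ(D_2)\to0$.

The constraint on $D_1$ forces $\lambda_1\ge(1-o(1))\sqrt{2\ln(pk)}$, so $\lambda_1-\mu-\sqrt{2\ln N}\to\infty$. Treating the inactive and the active entries separately,
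\[
\QQ(D_1)\le a/p+Ne^{-(\lambda_1-\mu)^2/2}\to0.
\]
By Lemma~\ref{lem:mdp}, the constraint on $D_2$ forces $\lambda_2^2\ge k+(2-o(1))\sqrt{ka}$. Under $\QQ$, $\|y\|_2^2$ has mean $k+N\mu^2=k+o(\sqrt{ka})$ and variance at most $2k+4N\mu^2+N\mu^4=o(ka)$. Chebyshev's inequality gives $\QQ(D_2)\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:slope}}\label{sec:pf-slope}

The probability of selecting some zero row is at most $\sum_{\tau\ge1}\alpha'/(4\tau^2)\le\alpha'/2$. For the other error, write $g(y)=(|y|-\tau)_+$ and
\[
a_\tau=\ln(4p\tau^2/\alpha')=(1+o(1))a+2\ln\tau.
\]
By Chernoff's bound, for every $t>0$,
\begin{equation}\label{eq:q}
q_\tau\le t^{-1}\big(a_\tau+k\ln\EE e^{tg(Z)}\big).
\end{equation}

\paragraph{Case 1: Regime I with $u\to\infty$.} Let $\mu=(1+\delta)\ms$ and $\tau=\lceil\ms+x\rceil\to\infty$. By \eqref{eq:ident},
\begin{equation}\label{eq:G}
ak\,e^{-\tau^2/2}\le G^2,\qquad Ne^{-\tau^2/2}\le G.
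\end{equation}
Since $\PP[g(Z)>v]\le e^{-\tau^2/2-\tau v}$, the moments $g_j=\EE g(Z)^j$ satisfy $g_j\le j!\,\tau^{-j}e^{-\tau^2/2}$. Hence $\ln\EE e^{tg(Z)}\le tg_1+2(t/\tau)^2e^{-\tau^2/2}$ for $0<t\le\tau/2$. Taking $t=\tau a/(2G)$ in \eqref{eq:q} and using \eqref{eq:G},
\[
q_\tau-kg_1\le G\Big(\frac{2a_\tau}{\tau a}+\frac1\tau\Big)=o(G).
\]
Now take $t=a/G\le1$ and let $\pi_\tau=\PP[\mu+Z\ge\tau+1]$. An inactive entry satisfies $\EE e^{-tg(Z)}\le1-tg_1+t^2g_2/2$. Since $1-e^{-t}\ge t/2$, an active entry satisfies $\EE e^{-tg(\mu+Z)}\le1-t\pi_\tau/2$. Chernoff's bound under $\QQ$ gives
\[
\ln\QQ[U_\tau\le q_\tau]\le t(q_\tau-kg_1)+tNg_1+\tfrac12t^2kg_2-\tfrac12tN\pi_\tau\le a\Big(2+o(1)-\tfrac12e^{x^2/2}\pi_\tau\Big),
\]
where the last step uses \eqref{eq:G}. For large $p$ we have $\tau+1-\mu\le x+2-\delta\ms\le x-2$. Thus $\pi_\tau\ge\phi(x-1)$ and $e^{x^2/2}\pi_\tau\ge e^{x-1/2}/\sqrt{2\pi}\to\infty$. It follows that $s\,\QQ(\Ccal_1)\to0$.

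\paragraph{Case 2: Regime III.} For $m\in[k]$ let
\[
\nu_m=\sqrt{\frac{2a}m+2\ln\frac{ek}m}\ \ge\sqrt2,\qquad\tau_m=\Big\lceil\frac{\nu_m}2+\frac{\ln(ek/m)}{\nu_m}\Big\rceil\le\nu_m+1.
\]
With $\tau=\tau_m$ we have $\EE e^{\nu_mg(Z)}\le1+2e^{\nu_m^2/2-\nu_m\tau_m}\le1+m/k$. So \eqref{eq:q} gives $q_{\tau_m}\le(a_{\tau_m}+m)/\nu_m$. As $a/m+\ln(ek/m)=\nu_m^2/2$, we obtain, uniformly in $m$,
\[
\frac{q_{\tau_m}}m+\tau_m\le\nu_m+\frac{a_{\tau_m}-a}{m\nu_m}+\frac1{\nu_m}+1\le(1+o(1))\nu_m+4.
\]

Fix $M\in\MM[\mu,s]$, condition on $(\xi_{ij})$, and order the non-zero rows by their counts. Consider the $i$-th of them, with $m=K_{(i)}\ge1$. Keeping only its active entries, and multiplying each by the sign of its mean, shows that on this row
\[
U_{\tau_m}\ge m(\mu-\tau_m)+\sqrt m\,\zeta_i,\qquad\zeta_i\sim\Ncal(0,1).
\]
Except with conditional probability $\sum_{i\le s}i^{-1}e^{-\sqrt a/2}\le(1+a)e^{-\sqrt a/2}\to0$, we have $\zeta_i\ge-\sqrt{2\ln i}-a^{1/4}$ for all $i$. Moreover $a^{1/4}/\sqrt m=o(\nu_m)$ uniformly in $m$. Outside this exceptional event, all non-zero rows are therefore selected as soon as
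\[
\mu>(1+o(1))\bar\mu+4,\qquad\text{where }\ \bar\mu=\max_i\Big(\nu_{K_{(i)}}+\sqrt{2\ln i/K_{(i)}}\Big).
\]

It remains to check that $\bar\mu\le(1+o(1))\ms$ on $\Omega\cap\{K_{(1)}\ge1\}$, where $\ms\to\infty$. For $m\ge K_{(1)}$, the bound $N\le c_1a$ gives $\ln(ek/m)=L+\ln(eN/m)\le L+\ln(c_1\ms^2)$. Hence
\[
\nu_m\le\sqrt{2a/m+2L}+o(\ms).
\]
The claim now follows from \eqref{eq:form1} if $\eps_0>0$, since $L$ is then bounded, and from \eqref{eq:form2} if $\eps_0=0$. Thus the conditional probability of missing a non-zero row is uniformly $o(1)$ on $\Omega\cap\{\mu\ge(1+\delta)\ms\}$, which proves the theorem. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:oracle}}\label{sec:pf-main}

By the union bound, some zero row is selected with probability at most $\alpha'$. Since $\Ccal_*\subseteq\Ccal_1$, Theorem~\ref{thm:slope} leaves two cases. In each of them it is enough to find one constraint defining $\Ccal_*$ that all non-zero rows violate with probability tending to one. Any fixed pair of dyadic rationals $(\eps',\mu')\in(0,1]\times(0,\infty)$ belongs to $\mathcal G$ for large $p$, and its test has level $p^{-1+o(1)}$.

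\paragraph{Case 1: Regime I with $u$ bounded.} Take $\mu$ as in \eqref{eq:chi} with the plus sign, and pass to a subsequence with $\mu\to\mu_0$. Then $v=(1+\delta)(1+\sqrt\gamma)$ in Lemma~\ref{lem:fixed}.

For fixed $\mu'>0$, \eqref{eq:dom} and dominated convergence show that $(\ln\ell_{\eps',\mu'})/\eps'\to w_{\mu'}-1$ in $L^2(\phi)$ as $\eps'\to0$. Choose a dyadic $\mu'$ close to $\mu_0$ and then a small dyadic $\eps'$, so that the standardization $f$ of $\ln\ell_{\eps',\mu'}$ satisfies $\EE[f\bar w_{\mu_0}]>1/(1+\delta)$. Then $\Delta>1+\sqrt\gamma$, and Lemma~\ref{lem:fixed} gives the claim.

\paragraph{Case 2: Regime II.} Let $\mu=(1+\delta)\ms$, so that $J(\mu)>1$. By continuity, there are $t\in(0,1)$ and dyadic $\eps'<\eps_0$, $\mu'<\mu$ such that
\[
\psi:=-\ln\EE\ell_{\eps',\mu'}(Z)^t=(1-t)a_0+tb_0+\eta\qquad\text{for some }\eta>0.
\]
Put $T'=T_{\eps',\mu'}$, $d\QQ'=e^{T'}d\PP_0$ and $z=a_0-b_0$. Markov's inequality gives
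\begin{align*}
\PP_0[T'>kz]&\le e^{-k(\psi+tz)}=e^{-k(a_0+\eta)},\\
\QQ'[T'\le kz]&\le e^{-k(\psi-(1-t)z)}=e^{-k(b_0+\eta)}.
\end{align*}
By the first bound, the quantile of $T'$ used in $\Ccal_*$ is at most $kz$ for large $p$. Since $\eps'\le\eps$ and $\mu'\le\mu$, the statistic $T'$ is stochastically larger under $\QQ$ than under $\QQ'$. The second bound then gives $s\,\QQ(\Ccal_*)\to0$. This proves Theorem~\ref{thm:main}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
If the claim were false, the inequality would fail along some sequence of parameters with $p\to\infty$. By Lemma~\ref{lem:regimes}(i), we may assume that this sequence lies in one regime. Choose $\delta'\in(0,1)$ with $(1+\delta')/(1+\delta)\le1-\delta'$. Theorems~\ref{thm:main} and~\ref{thm:lower}, applied with $\delta'$, give
\[
R\big(\hat S_{\Ccal_*},(1+\delta)\mu\big)\le\PP[\mu\le(1-\delta')\ms]+o(1)\le R^*(\mu)+o(1),
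\]
which is a contradiction.
\end{proof}

\appendix
\section*{Appendix A.}

The following standard results are used in the proofs. We write $\KL$ for the Kullback--Leibler divergence and $\kl(t,\eps)=t\ln\frac t\eps+(1-t)\ln\frac{1-t}{1-\eps}$.

\begin{lemma}[{\citealp[\S4.7]{Ash}}]\label{lem:binom}
Let $K\sim\mathrm{Bin}(k,\eps)$ with $\eps<1$, and let $m$ be an integer with $1\le m\le k\eps$. Then
\[
(8m)^{-1/2}e^{-k\,\kl(m/k,\eps)}\le\PP[K\le m]\le e^{-k\,\kl(m/k,\eps)}.
\]
\end{lemma}

\begin{lemma}\label{lem:fano}
For probability measures $P$, $Q$ and an event $D$ with $P(D)>0$,
\[
Q(D)\ln\frac1{P(D)}\le\KL(Q,P)+\ln2.
\]
\end{lemma}

\begin{proof}
The data processing inequality gives $\KL(Q,P)\ge\kl(Q(D),P(D))$, and the binary entropy is at most $\ln2$.
\end{proof}

\begin{lemma}\label{lem:mdp}
Let $X_1,\dots,X_k$ be independent and identically distributed, with a law that may depend on $p$. Suppose that $\EE X_1=0$, that $\EE X_1^2\to1$, and that $\EE e^{c|X_1|}$ is bounded for some fixed $c>0$. If $a\to\infty$ and $a/k\to0$, then for every fixed $t>0$,
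\[
\PP\Big[\sum_{j\in[k]}X_j\ge t\sqrt{2ka}\Big]=e^{-a(t^2+o(1))}.
\]
\end{lemma}

\begin{proof}
A Taylor expansion gives $a^{-1}\ln\EE\exp\big(va\sum_jX_j/\sqrt{2ka}\big)\to v^2/4$ for every real $v$. The claim follows from the G\"artner--Ellis theorem \citep[Theorem~2.3.6]{DZ}.
\end{proof}

\end{document}
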